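# A Direct Proof of the Distribution-Free Regret Bound for Empirical Games

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An analyst who knows a game only through a simulator must judge strategy profiles by estimated payoffs. The usual criterion is *regret*, the most that any one player can gain by deviating. It therefore matters how far estimated regret can be from true regret. Vorobeychik [2007] answers this question in Theorem 6, the one result of that paper stated as a theorem. Suppose there are $m$ players with at most $K$ strategies each, and each player's payoff table is accurate to within $\gamma$ except with probability $\delta$. Then the regret of any mixed profile is accurate to within $2\gamma$ except with probability $m(K+1)\delta$.

The original proof has four parts: an inequality for differences of maxima, a deterministic perturbation bound for regret, a union bound over players and deviations, and a conditioning argument that passes from pure to mixed profiles.

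Later work shortened this route. Tuyls et al. [2018] treat exact equilibria of the empirical game by splitting each payoff into an estimate and an error, splitting the maximum accordingly, and bounding the two error terms. Areyan Viqueira et al. [2019, Lemma 2.4 and Theorem 2.6] give the simplest self-contained argument I know that covers every mixed profile. They extend the payoff bound to mixed profiles by Hölder's inequality, choose a best response in each of the two games, and compare the two through a chain of three inequalities. The underlying fact, that regret is 2-Lipschitz in the payoffs, is stated by Duan et al. [2021, Lemma 5.2] and derived by Cousins et al. [2022] from rules for combining Lipschitz maps. Lanier et al. [2026] refine the bound of Tuyls et al. for two players by weighting the errors.

Here I prove the theorem with a union bound and one substitution into the definition of regret. The proof uses no lemma on mixed profiles, no lemma on maxima, and no best responses. The earlier proofs are already short, so the saving is modest, and the ingredients are not mine. Areyan Viqueira et al. make the same substitution, but on mixed payoffs, where it first has to be justified. Comparing games through their deviation gains at pure profiles is the approach of Candogan et al. [2011]. The principle that an order-preserving map which commutes with adding constants cannot enlarge errors is classical [Crandall and Tartar, 1980].

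The proof gives the failure probability $m\delta$ for all profiles at once, as the Lipschitz property also does. Two supplementary results, on which the proof does not depend, show that $m\delta$ is optimal and remove a factor from the sampling bounds of Vorobeychik [2007].

## 2 Preliminaries

### 2.1 Notation

A finite game has a set $I$ of $m$ players. Player $i$ has a finite nonempty strategy set $A_i$ and a payoff function $u_i : A \to \mathbb{R}$, where $A = \prod_i A_i$. Let $K = \max_i |A_i|$. Let $S$ be the set of all distributions on $A$, correlated ones included. For $s \in S$, I write $E_s[f(a)] = \sum_{a \in A} s(a) f(a)$.

Under $s$, player $i$ receives $u_i(s) = E_s[u_i(a)]$. By deviating to $b \in A_i$, the player would receive $u_i(b, s_{-i}) = E_s[u_i(b, a_{-i})]$. The regret of $s$ is the largest such gain:

$$\epsilon(s) = \max_{i,b} E_s\big[u_i(b, a_{-i}) - u_i(a)\big]. \tag{1}$$

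Throughout, $\max_{i,b}$ ranges over $i \in I$ and $b \in A_i$.

### 2.2 Empirical Games

An empirical game replaces each $u_i$ by a random estimate $\hat u_i : A \to \mathbb{R}$. Its regret $\hat\epsilon(s)$ is given by (1) with $\hat u$ in place of $u$. The symbols $\Pr$ and $\mathbb{E}$ refer to the randomness of $\hat u$, whose entries may depend on one another in any way.

**Definition 1.** *For $\gamma > 0$, the estimate $\hat u$ is* uniformly $(\gamma,\delta)$-accurate *if, for every $i \in I$,*

$$\Pr\Big\{\max_{a \in A} |u_i(a) - \hat u_i(a)| \geq \gamma\Big\} \leq \delta. \tag{2}$$

This is the hypothesis that Vorobeychik [2007] describes as holding uniformly on $A$, in the sense used in the proof of Lemma 5 and in Corollaries 7 and 8 of that paper. The player index is suppressed there. I impose the condition on each player separately, which assumes less than imposing it on all players jointly.

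## 3 Distribution-Free Bounds

### 3.1 Bounds on Mixed Strategy Profiles

**Theorem 1.** *Suppose $\hat u$ is uniformly $(\gamma,\delta)$-accurate. Then, with probability at least $1 - m\delta$, we have $|\epsilon(s) - \hat\epsilon(s)| < 2\gamma$ for all $s \in S$. In particular, for each $s \in S$,*

$$\Pr\{|\epsilon(s) - \hat\epsilon(s)| \geq 2\gamma\} \leq m\delta \leq m(K+1)\delta.$$

*Proof.* By (2) and a union bound over players, with probability at least $1 - m\delta$ every entry of $\hat u$ differs from that of $u$ by less than $\gamma$. Finite averages and finite maxima preserve strict inequalities, so on this event every $s \in S$ satisfies

$$\hat\epsilon(s) \;<\; \max_{i,b} E_s\big[(u_i(b, a_{-i}) + \gamma) - (u_i(a) - \gamma)\big] \;=\; \epsilon(s) + 2\gamma.$$

The same holds with $u$ and $\hat u$ exchanged. □

The usual lemmas disappear because the comparison is made inside the brackets of (1). Only pure profiles occur there, so the hypothesis applies as it stands. What the substitution adds is a constant, which passes unchanged through both the average and the maximum. Thus there is no mixed payoff to estimate and no need to know which deviation is best in either game.

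The next result shows that the constant $m$ cannot be improved and that uniformity cannot be dropped. It is proved in the Appendix, as is Proposition 4 below.

**Proposition 2.** *Let $\gamma > 0$.*

*(a) For every $m$ and every $\delta \in [0, 1/m]$, there are a game, a uniformly $(\gamma,\delta)$-accurate estimate, and a profile $s$ with $\Pr\{|\epsilon(s) - \hat\epsilon(s)| \geq 2\gamma\} = m\delta$.*

*(b) If (2) is weakened to $\Pr\{|u_i(a) - \hat u_i(a)| \geq \gamma\} \leq \delta$ for each $i$ and $a$, then even the bound $m(K+1)\delta$ can fail.*

### 3.2 Bounds for Sample Averages

Now let each $\hat u_i(a)$ be the average of $n$ independent samples with mean $u_i(a)$. Samples for different entries may still be dependent. I consider two cases.

In the *finite-variance case*, every sample has variance at most $\sigma^2$, so $\mathbb{E}(\hat u_i(a) - u_i(a))^2 \leq \sigma^2/n$.

In the *bounded case*, every sample lies in $[L, U]$, where $L < U$. The inequalities of Hoeffding [1963] then state that $d = \hat u_i(a) - u_i(a)$ satisfies, for all real $t$ and all $x > 0$,

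$$\mathbb{E}\, e^{td} \leq \exp\left\{\frac{t^2 (U-L)^2}{8n}\right\}, \qquad \Pr\{|d| \geq x\} \leq 2\exp\left\{-\frac{2nx^2}{(U-L)^2}\right\}. \tag{3}$$

**Corollary 3.** *In the finite-variance and bounded cases respectively, the probability that $|\epsilon(s) - \hat\epsilon(s)| \geq \gamma$ for some $s \in S$ is at most*

$$\frac{4m|A|\sigma^2}{n\gamma^2} \qquad\text{and}\qquad 2m|A| \exp\left\{-\frac{n\gamma^2}{2(U-L)^2}\right\}.$$

*Proof.* Apply Chebyshev's inequality or (3) to each entry at tolerance $\gamma/2$. Summing over $A$ gives (2) at that tolerance, and Theorem 1 applies. □

Since $K + 1 \geq 2$, this implies Corollaries 7 and 8 of Vorobeychik [2007]. Those corollaries concern a single profile fixed in advance. For such a profile the factor $|A|$, which can be as large as $K^m$, is unnecessary. To remove it, I treat each deviation gain as one weighted sum of payoff entries, a viewpoint also taken by Jecmen et al. [2020].

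**Proposition 4.** *Fix $s \in S$. In the finite-variance and bounded cases respectively, $\Pr\{|\epsilon(s) - \hat\epsilon(s)| \geq \gamma\}$ is at most*

$$\frac{4mK\sigma^2}{n\gamma^2} \qquad\text{and}\qquad (mK+1) \exp\left\{-\frac{n\gamma^2}{2(U-L)^2}\right\}.$$

Hence the bounds stated for pure profiles in Corollaries 3 and 4 of Vorobeychik [2007] also hold for mixed profiles. A profile selected from the data, such as an equilibrium of the empirical game, is covered by Corollary 3 above but not by Proposition 4.

## Appendix

## A Proofs

### A.1 Proof of Proposition 2

In both examples $u \equiv 0$, so $\epsilon \equiv 0$.

(a) Let $A_i = \{0,1\}$ for all $i$, and take disjoint events $B_1, \ldots, B_m$, each of probability $\delta$. Set $\hat u_i(a) = (2a_i - 1)\gamma$ on $B_i$, and $\hat u_i \equiv 0$ off $B_i$. Then (2) holds. Let $s$ put all its mass on $(0, \ldots, 0)$. On $B_i$, player $i$ gains $2\gamma$ by switching to strategy 1, and no other player gains anything. So $\hat\epsilon(s) = 2\gamma$ on $\bigcup_i B_i$, which has probability $m\delta$, and $\hat\epsilon(s) = 0$ elsewhere.

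(b) Take two players with three strategies each. Let $\hat u_2 \equiv 0$. Let $\hat u_1$ equal $9\gamma$ at one uniformly random profile and $0$ at the other eight. The weakened hypothesis holds with $\delta = 1/9$. Under the uniform profile $s$, player 1 has estimated payoff $\gamma$, and the best deviation has estimated payoff $3\gamma$. Thus $\hat\epsilon(s) = 2\gamma$ with probability 1, whereas $m(K+1)\delta = 8/9$. □

### A.2 Proof of Proposition 4

Put $d_i = \hat u_i - u_i$, and let

$$X_{i,b} = E_s[d_i(b, a_{-i}) - d_i(a)]$$

be the error in the gain from deviation $(i,b)$. Let $(j,c)$ attain the maximum in (1) for the true game. This pair is not random. Each estimated gain is the true gain plus $X_{i,b}$, so

$$X_{j,c} \;\leq\; \hat\epsilon(s) - \epsilon(s) \;\leq\; \max_{i,b} X_{i,b}. \tag{4}$$

The variable $X_{i,b}$ is a convex combination of the variables $2d_i(b, a_{-i})$ and $-2d_i(a)$, for $a \in A$, with nonrandom weights $s(a)/2$. By Jensen's inequality, every convex $\phi \geq 0$ therefore satisfies

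$$\mathbb{E}\,\phi(X_{i,b}) \leq \max_{a \in A,\ \pm} \mathbb{E}\,\phi(\pm 2 d_i(a)). \tag{5}$$

In the finite-variance case, (5) with $\phi(x) = x^2$ gives $\mathbb{E} X_{i,b}^2 \leq 4\sigma^2/n$. By (4), the event $|\epsilon(s) - \hat\epsilon(s)| \geq \gamma$ forces $X_{i,b}^2 \geq \gamma^2$ for one of at most $mK$ pairs $(i,b)$. Markov's inequality and a union bound give the first claim.

In the bounded case, (5) with $\phi(x) = e^{\pm\lambda x}$, together with (3), gives

$$\mathbb{E}\, e^{\pm\lambda X_{i,b}} \leq \exp\left\{\frac{\lambda^2 (U-L)^2}{2n}\right\}.$$

Take $\lambda = n\gamma/(U-L)^2$. By Markov's inequality, each of the events $\{X_{i,b} \geq \gamma\}$ and $\{X_{i,b} \leq -\gamma\}$ has probability at most $\exp\{-n\gamma^2/(2(U-L)^2)\}$. By (4), the event $|\epsilon(s) - \hat\epsilon(s)| \geq \gamma$ forces either $X_{j,c} \leq -\gamma$ or $X_{i,b} \geq \gamma$ for some $(i,b)$. A union bound over these at most $mK + 1$ events gives the second claim. □
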